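# AXIOM REVISITED: THE EXACT NOISE FLOOR AND A SHARP CONVERGENCE THRESHOLD FOR ACTIVATION-CONDITIONED MOMENTUM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The AXIOM optimizer stores its momentum in an associative memory keyed by layer activations. Its known nonconvex guarantee is $\mathcal O(1/T)+\mathcal O(\sigma^2)$. The proof needs a momentum factor below $1/2$, treats each activation as known before its gradient is drawn, and omits the Adam denominator that the algorithm uses. We remove all three restrictions. Without the denominator, we determine the **exact worst-case coefficient of $\sigma^2$** for every momentum factor. It stays positive as the learning rate tends to zero, but tuning the memory removes it and gives the minimax rate $\mathcal O(L\Delta/T+\sigma\sqrt{L\Delta/T})$. With the denominator, we find a **sharp threshold**. The same rate holds if

$$\big(\sqrt{1+G/\epsilon}-1\big)\big(\sqrt{1+\Lambda/\alpha}-1\big)<2,$$

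where $G^2$ and $\Lambda$ bound the second moments of gradient coordinates and activations, $\epsilon$ is Adam's offset, and $\alpha$ is the memory regularizer. If the product exceeds $2$, there is a single convex problem on which the loss tends to infinity almost surely for every learning rate, retention parameter and second-moment coefficient.

## 1 INTRODUCTION

Ordinary momentum suppresses noise by averaging gradients with weights fixed in advance. Associative-memory optimizers let the data choose the weights, so that old gradients are erased faster along active input directions. The weights can then correlate with the noise, and the average need not be centered.

For AXIOM, Anonymous (2027, Theorem 2) bounds the average squared gradient by $\mathcal O(1/T)+\mathcal O(\sigma^2)$. The true size of the second term is left undetermined, and the proof has three restrictions.

1. Its Lemma 10 assumes an inequality implying $\rho^2<\frac{\varepsilon}{1+\varepsilon}(1-(1+\varepsilon)\rho^2)$ for some $\varepsilon>0$, where $\rho$ is the momentum factor. The right side is at most $(1-\rho)^2$, so $\rho<1/2$.
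2. Its Eq. (186) moves the activation outside a conditional expectation, although the activation and the gradient come from the same sample.
3. It omits Adam's second moment. That paper lists the joint analysis as an open problem.

We ask: *how much noise does activation-conditioned momentum leave behind, and when can the complete algorithm be tuned to converge?* **First**, we answer this exactly for the system without the denominator. **Second**, we locate the boundary between convergence and divergence for the complete algorithm.

Our contributions are:

- We obtain the best possible coefficient of $\sigma^2$ for all $\rho\in(0,1)$ and all learning rates up to $\alpha/L$. Activations may depend arbitrarily on the noise, and gradients need not be bounded (Theorem 1).
- We deduce the minimax nonconvex rate, with no noise floor and no growing batches (Corollary 1).
- We prove the same rate with Adam's denominator below an explicit threshold, and almost sure divergence above it (Theorem 2).
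- We show that divergence also occurs for a linear model with convex losses and i.i.d. data (Proposition 1).

## 2 RELATED WORK

**Momentum as Associative Memory.** AXIOM builds on the nested learning view of Behrouz et al. (2026). The closest other work is by Hong & Qu (2026), who update the momentum by an explicit delta rule. They identify its quasi-static fixed point as a preconditioned gradient and prove tracking bounds, noting that these give no global nonconvex rate. Our threshold also applies to their recursion (Appendix E.4).

**Nonconvex Rates and Adaptive Preconditioning.** In high dimension, reaching $\mathbb E|\nabla f|\le\varepsilon$ for small $\varepsilon$ requires $\Omega(L\Delta\varepsilon^{-2}+L\Delta\sigma^2\varepsilon^{-4})$ stochastic gradients (Carmon et al., 2020; Arjevani et al., 2023). Ordinary momentum attains the exponent $4$ (Liu et al., 2020). Adam can fail (Reddi et al., 2018), but it converges when suitably tuned (Zhang et al., 2026; Jin et al., 2026). Guo et al. (2021) and Fang et al. (2026) use long momentum to handle noise-dependent preconditioners of any bounded condition number. These analyses concern an exponential moving average. AXIOM's memory is itself a second preconditioner, and this creates the threshold.

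**Products of Positive Matrices.** For positive definite $A,D$ with condition numbers $a,d$, the matrix $AD+DA$ is positive definite if $(\sqrt a-1)(\sqrt d-1)<2$ (Strang, 1962; Nicholson, 1979). The form of our threshold comes from this classical fact. We show that it remains exact with inertia and with both factors depending on the noise, and that only their conditional moment bounds enter it. Lemma 5 is a dynamic analogue of the inequality of Diaz & Metcalf (1963).

**Proof Techniques.** Sector bounds and quadratic certificates are standard tools (Lessard et al., 2016), including for noisy gradients (Hu et al., 2021; Van Scoy & Lessard, 2021). We also use Gram matrices as in performance estimation (Drori & Teboulle, 2014), conditioning at a lag (Duchi et al., 2012), and the shifted iterate of heavy-ball analysis (Ghadimi et al., 2015).

## 3 AXIOM: ACTIVATION-CONDITIONED MOMENTUM AS FRICTION

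### 3.1 Motivation

If the gradient $h$ and the activation $x$ are held fixed, AXIOM's memory tends to $h(\alpha I+xx^\top)^{-1}$, which gives a descent direction. Two effects can spoil this. Changing activations can turn zero-mean fluctuations of the memory into a drift. Adam's denominator can also rotate the preconditioned gradient until the step goes uphill. Theorems 1 and 2 measure these two effects.

### 3.2 Closed-Form Update and Assumptions

Fix $\alpha,\eta,\lambda>0$ and put $\gamma=2\alpha+1/\eta$. Write $|\cdot|$ for the Euclidean or Frobenius norm. From $M_0=0$ and a deterministic $W_1$, AXIOM computes

$$M_t=\frac1\gamma\Big(\frac{M_{t-1}}\eta+2g_t\Big)\Big(I-\frac{2x_tx_t^\top}{\gamma+2|x_t|^2}\Big),\qquad W_{t+1}=W_t-\lambda D_tM_t. \tag{1}$$

**Plain AXIOM** has $D_t=I$. With $\lambda=\eta$, this is the system analyzed by Anonymous (2027). **Full AXIOM** is their Algorithm 1. For $\epsilon>0$ and $\beta_2\in[0,1)$, its operator $D_t$ multiplies coordinate $j$ by

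$$D_{t,j}=\frac1{\epsilon+\sqrt{\hat v_{t,j}}},\qquad \hat v_{t,j}=\frac{1-\beta_2}{1-\beta_2^t}\sum_{i=1}^t\beta_2^{t-i}g_{i,j}^2. \tag{2}$$

Set $m=1/(2\eta)$, $\mu=m+\alpha$ and $\rho=m/\mu$, and let $K_t$ be the operator $M\mapsto Mx_tx_t^\top$. By the Sherman–Morrison formula, the memory update is equivalent to

$$(\mu I+K_t)M_t=mM_{t-1}+g_t. \tag{3}$$

This is a heavy ball with mass $m$ and friction $\alpha I+K_t$. Our upper bounds hold for any self-adjoint $K_t$ satisfying the assumptions below. They therefore cover many layers at once, and mini-batch averages of $xx^\top$.

Let $(g_t,K_t)$ be adapted to a filtration $(\mathcal F_t)$. Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$, $h_t=\nabla f(W_t)$ and $\xi_t=g_t-h_t$.

**Assumption 1 (Smoothness).** *The gradient of $f$ is $L$-Lipschitz and $f^*=\inf f>-\infty$. Put $\Delta=f(W_1)-f^*$.*

**Assumption 2 (Noise).** *$\mathbb E_{t-1}\xi_t=0$ and $\mathbb E_{t-1}|\xi_t|^2\le\sigma^2$.*

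**Assumption 3 (Activations).** *$0\preceq K_t\preceq X^2I$ for some $X>0$. In (1), this means $|x_t|\le X$.*

**Assumption 4 (Second Moments; Full AXIOM Only).** *$\mathbb E_{t-1}g_{t,j}^2\le G^2$ for every $j$, and $\mathbb E_{t-1}K_t\preceq\Lambda I$, where $G>0$ and $0<\Lambda\le X^2$.*

The assumptions of Anonymous (2027) imply these, with $G^2=G_{\max}^2+\sigma^2$ and $\Lambda=X^2$. We assume no independence between $K_t$ and $g_t$.

### 3.3 Convergence and Divergence

Put $k=X^2/2$, $n=\mu+k$ and $\delta=\lambda L$. For $0<\delta\le\alpha$ and $z\in[0,k]$, define

$$r=\frac{z+\sqrt{z^2+2(m+n)\delta}}2,\qquad s=\frac{\delta}{2r},\qquad \zeta=n-\sqrt{\frac{k^2-z^2}{1-s^2}},\qquad N=(\zeta^2-m^2)(1-s^2).$$

The noise floor is given by the one-dimensional maximum

$$\Phi=\max_{0\le z\le k}\frac{r^2}{N}.$$

Lemma 2 shows that $N>0$, that

$$\Phi\le2\eta X^2+\frac{4\lambda L}{\alpha}, \tag{4}$$

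and that

$$\lim_{\lambda\to0}\Phi=\frac{\eta X^4}{\big(\sqrt{(\alpha+X^2)(1+\eta\alpha)}+\sqrt{\alpha(1+\eta\alpha+\eta X^2)}\big)^2}>0. \tag{5}$$

**Theorem 1 (Exact Noise Floor; proof in Appendices B and C).** *Consider plain AXIOM with any $\alpha,\eta>0$ and $0<\lambda\le\alpha/L$.*

*(a) Under Assumptions 1–3, for every $T\ge1$,*

$$\frac1T\sum_{t=1}^T\mathbb E|\nabla f(W_t)|^2\le(2\alpha+X^2+2n\Phi)\frac{\Delta}{\lambda T}+\Phi\sigma^2.$$

*(b) For $f(W)=\frac L2|W|^2$ on $\mathbb R^{1\times4}$ and $W_1=0$, there are noise and activation sequences satisfying Assumptions 2–3 for which the left side tends to $\Phi\sigma^2$.*

*(c) On the same function, there are such sequences with each $x_t$ being $\mathcal F_{t-1}$-measurable for which the left side has limit inferior at least $\rho^2k^2\sigma^2/(n^2-m^2)$.*

By (5), reducing the learning rate alone does not remove the floor. By (c), choosing the activation before drawing the gradient does not remove it either. Lengthening the memory as well does.

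**Corollary 1 (Minimax Rate).** *Under Assumptions 1–3 with $\Delta>0$, let $\kappa=1+X^2/\alpha$ and $q=\min\{1,2\sqrt{\kappa L\Delta/(\sigma^2T)}\}$. Plain AXIOM with $\eta=q/(2\alpha\kappa)$ and $\lambda=q\alpha/L$ satisfies*

$$\frac1T\sum_{t=1}^T\mathbb E|\nabla f(W_t)|^2\le\frac{22\kappa L\Delta}{T}+21\sigma\sqrt{\frac{\kappa L\Delta}{T}}.$$

*Proof.* We have $n\le2\alpha\kappa/q$, and $\Phi\le5q$ by (4). Theorem 1(a) gives the bound $22\kappa L\Delta/(qT)+5q\sigma^2$. Substitute $q$. □

For $\alpha\ge X^2$, this matches the lower bound quoted in Section 2 up to an absolute constant. For the complete algorithm, define

$$\Theta=\big(\sqrt{1+G/\epsilon}-1\big)\big(\sqrt{1+\Lambda/\alpha}-1\big).$$

**Theorem 2 (Sharp Threshold; proof in Appendices D and E).** *Consider full AXIOM.*

*(a) If $\Theta<2$, there are $c,C>0$, depending only on $\alpha,X,\Lambda,G,\epsilon,\beta_2$, with the following property. Under Assumptions 1–4, if $\eta\le c$ and $\lambda L\le c\eta$, then for every $T\ge1$,*

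$$\frac1T\sum_{t=1}^T\mathbb E|\nabla f(W_t)|^2\le C\Big(\frac\Delta{\lambda T}+\eta\sigma^2\Big).$$

*For $\Delta>0$, taking $\eta=\min\{c,\sqrt{L\Delta/(\sigma^2T)}\}$ and $\lambda=c\eta/L$ gives $\mathcal O(L\Delta/T+\sigma\sqrt{L\Delta/T})$.*

*(b) If $\Theta>2$, there is a convex problem on $\mathbb R^{1\times2}$ satisfying Assumptions 1–4 on which $f(W_t)\to\infty$ almost surely, for all $\eta,\lambda,\beta_2$ and $W_1$. Moreover, $|\nabla f(W_t)|$ tends almost surely to a positive constant independent of these choices.*

### 3.4 Practical Implications

The condition $\Theta<2$ is equivalent to

$$\alpha>\Lambda\,\frac{(\sqrt{1+G/\epsilon}-1)^2}{4\sqrt{1+G/\epsilon}}.$$

For $G=1$ and $\epsilon=10^{-8}$, this asks for $\alpha$ of about $2500\Lambda$ or more, which leaves very little activation conditioning. For $\epsilon\ge G$, taking $\alpha\ge\Lambda/32$ suffices. A worst-case guarantee thus permits strong activation conditioning or strong coordinate adaptation, but not both.

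## 4 A TESTBED FOR DIVERGENCE

Like the original convergence analysis, Assumptions 1–4 do not require $g_t=u_tx_t^\top$. The following example has that structure.

Let $\vartheta=1/6$ and $W\in\mathbb R^{1\times4}$. Draw each input independently and uniformly from

$$(\vartheta,1,1,1),\quad(\vartheta,-1,1,1),\quad(\vartheta,1,-1,1),\quad(\vartheta,1,1,-1).$$

On the first input, the loss is $|Wx-\upsilon|$ with a fresh label $\upsilon$ uniform on $[-1,1]$. On the others, it is $\pm Wx$ with a fresh fair sign. The expected loss $f$ is smooth, convex and bounded below. Let $g_t$ be the gradient of the sampled loss.

**Proposition 1 (Divergence on I.I.D. Data; proof in Appendix E).** *If $\alpha\le1/200$, $\eta\le1/10$ and $\epsilon\le1/100$, then full AXIOM has $f(W_t)\to\infty$ almost surely, for all $\lambda,\beta_2$ and $W_1$.*

Corollary 1 applies to this problem, so the failure is caused by adding the denominator.

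## 5 LIMITATIONS

These are worst-case results, and they do not contradict AXIOM's reported empirical gains. The extremal sequences in Theorem 1 depend on the optimizer's history. The exact floor and threshold may improve for i.i.d. data with $g_t=u_tx_t^\top$. We do not treat $\lambda>\alpha/L$ in Theorem 1, the boundary case $\Theta=2$, or online adaptation of $\alpha$ and $\eta$. The constants in Theorem 2(a) deteriorate as $\Theta$ approaches $2$.

## 6 SUMMARY AND CONCLUSIONS

Plain AXIOM has worst-case noise floor exactly $\Phi\sigma^2$, and tuning its memory gives the minimax nonconvex rate. With Adam's denominator, that rate survives when $\Theta<2$. When $\Theta>2$, no choice of the remaining parameters prevents divergence in the worst case.

## REPRODUCIBILITY STATEMENT

Appendices A–E contain all remaining proofs. No result relies on an experiment or a computer calculation.

## REFERENCES

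Anonymous. AXIOM: Activation-conditioned momentum as associative memory. Submitted to *ICLR*, 2027.

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.

A. Behrouz, M. Razaviyayn, P. Zhong, and V. Mirrokni. Nested learning: The illusion of deep learning architectures. arXiv:2512.24695, 2026.

Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.

J. Diaz and F. Metcalf. Stronger forms of a class of inequalities of G. Pólya–G. Szegő, and L. V. Kantorovich. *Bull. Amer. Math. Soc.*, 1963.

Y. Drori and M. Teboulle. Performance of first-order methods for smooth convex minimization: A novel approach. *Math. Program.*, 2014.

J. Duchi, A. Agarwal, M. Johansson, and M. Jordan. Ergodic mirror descent. *SIAM J. Optim.*, 2012.

Y. Fang, J. Demmel, and J. Lavaei. Why is normalization preferred? A worst-case complexity theory for stochastically preconditioned SGD under heavy-tailed noise. arXiv:2602.13413, 2026.

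E. Ghadimi, H. Feyzmahdavian, and M. Johansson. Global convergence of the heavy-ball method for convex optimization. *ECC*, 2015.

Z. Guo, Y. Xu, W. Yin, R. Jin, and T. Yang. A novel convergence analysis for algorithms of the Adam family. Preprint, 2021.

E. Hong and G. Qu. Activation-keyed momentum: An anisotropic momentum update via the delta rule. arXiv:2608.19491, 2026.

B. Hu, P. Seiler, and L. Lessard. Analysis of biased stochastic gradient descent using sequential semidefinite programs. *Math. Program.*, 2021.

R. Jin, D. Cheng, L. Chen, J. Luo, H. Zhou, and Y. Zhang. Adam under generalized smoothness with second-moment-type stochastic gradients. arXiv:2609.37787, 2026.

L. Lessard, B. Recht, and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 2016.

Y. Liu, Y. Gao, and W. Yin. An improved analysis of stochastic gradient descent with momentum. *NeurIPS*, 2020.

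D. Nicholson. Eigenvalue bounds for $AB+BA$, with $A,B$ positive definite matrices. *Linear Algebra Appl.*, 1979.

S. Reddi, S. Kale, and S. Kumar. On the convergence of Adam and beyond. *ICLR*, 2018.

G. Strang. Eigenvalues of Jordan products. *Amer. Math. Monthly*, 1962.

B. Van Scoy and L. Lessard. The speed-robustness trade-off for first-order methods with additive gradient noise. arXiv:2109.05059, 2021.

Y. Zhang, B. Li, C. Chen, Z.-Q. Luo, and R. Sun. Adam converges without any modification on update rules. arXiv:2603.02092, 2026.

## A BASIC ESTIMATES

For random sequences $a,a'$, write

$$(a,a')=\frac1T\sum_{t=1}^T\mathbb E\langle a_t,a'_t\rangle,\qquad\|a\|^2=(a,a).$$

Put $H=\|h\|$, $V=\|M\|$, $\dot M_t=M_t-M_{t-1}$ and $R=\mathbb Ef(W_{T+1})-f^*\ge0$. Let $d_+=1$ for plain AXIOM and $d_+=1/\epsilon$ for full AXIOM, so that $0\preceq D_t\preceq d_+I$. Equation (3) and smoothness give

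$$|M_t|\le\rho|M_{t-1}|+|g_t|/\mu,\qquad|h_{t+1}-h_t|\le\delta d_+|M_t|. \tag{6}$$

By induction, all second moments used below are finite. We also have

$$(h,DM)\le\frac{\Delta-R}{\lambda T}+\frac{\delta d_+^2}2V^2, \tag{7}$$

$$(h,\dot M)\le\delta d_+V^2+\frac1T\mathbb E\langle h_{T+1},M_T\rangle, \tag{8}$$

$$\mathbb E|h_{T+1}|^2\le2LR. \tag{9}$$

Inequality (7) is the summed descent lemma. Inequality (8) follows from (6) and summation by parts:

$$\sum_{t=1}^T\langle h_t,\dot M_t\rangle=\langle h_{T+1},M_T\rangle+\sum_{t=1}^T\langle h_t-h_{t+1},M_t\rangle.$$

Inequality (9) is the standard bound $|\nabla f|^2\le2L(f-f^*)$.

## B CONVERGENCE ANALYSIS OF PLAIN AXIOM

### B.1 The Sector Bound and the Size of the Floor

**Lemma 1 (Sector Bound).** *With $w_t=mM_{t-1}+g_t$, we have $|w_t-nM_t|\le k|M_t|$. Conversely, if vectors $w,M$ satisfy $|w-nM|\le k|M|$, then $(\mu I+xx^\top)M=w$ for some $x$ with $|x|\le X$.*

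*Proof.* By (3), $w_t-nM_t=(K_t-kI)M_t$, and $K_t-kI$ has operator norm at most $k$. For the converse, put $o=w-\mu M$. The hypothesis reads $|o|^2\le2k\langle o,M\rangle$. Take $x=o/\sqrt{\langle o,M\rangle}$, or $x=0$ if $o=0$. □

**Lemma 2 (Size of the Floor).** *For $0<\delta\le\alpha$ and $z\in[0,k]$, we have $s^2\le1/2$ and*

$$r-(m+n)s=z,\qquad(\zeta-m)(1-s^2)>\frac\alpha2+\frac{z^2}{2k}. \tag{10}$$

*Moreover, (4) and (5) hold.*

*Proof.* By definition, $r^2=zr+(m+n)\delta/2$. This gives the identity in (10), together with

$$s^2\le\frac{\delta}{2(m+n)}\le\frac12,\qquad r^2\le z^2+(m+n)\delta.$$

Since $n-m=\alpha+k$,

$$(\zeta-m)(1-s^2)\ge\alpha-(n-m)s^2+k-\sqrt{k^2-z^2}>\alpha-\frac\delta2+\frac{z^2}{2k}.$$

This proves (10). In particular $\zeta+m>2m+\alpha/2$, and so

$$\frac{r^2}N\le\frac{2k+2(2m+\alpha+k)\delta/\alpha}{2m+\alpha/2}\le\frac{2k}m+\frac{4\delta}\alpha,$$

which is (4).

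As $\delta\to0$, we have $r\to z$ and $s\to0$ uniformly in $z$. Hence $\Phi$ tends to

$$F=\max_{\mu\le\zeta\le n}\frac{k^2-(n-\zeta)^2}{\zeta^2-m^2}.$$

The ratio vanishes at $\mu$ and is strictly decreasing at $n$, so the maximum is interior. The quadratic $F(\zeta^2-m^2)-k^2+(n-\zeta)^2$ therefore has a double root. Its discriminant gives

$$m^2F^2-(n^2-k^2-m^2)F+k^2=0.$$

The two roots of this equation have product $k^2/m^2$. In the ratio defining $F$, the numerator is at most $2k(\zeta-\mu)$ and the denominator exceeds $2m(\zeta-\mu)$. Thus $F<k/m$ is the smaller root:

$$F=\frac{4k^2}{\big(\sqrt{n^2-(m-k)^2}+\sqrt{n^2-(m+k)^2}\big)^2}.$$

Substituting the definitions of $m,n,k$ gives (5). □

### B.2 A Family of Certificates

For $P>0$, a real $\psi$, and vectors $h,y,M$ with $w=h+y$, expanding the squares gives

$$\begin{aligned}
&|w-nM|^2-k^2|M|^2-\tfrac1P|Pw-nM-(P-\psi)h|^2\\
&\quad=(1-\psi^2/P)|h|^2+2(1-\psi)\langle h,y\rangle-(P-1)|y|^2\\
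&\qquad-2n(1-\psi/P)\langle h,M\rangle+(n^2-n^2/P-k^2)|M|^2.
\end{aligned} \tag{11}$$

Define

$$\Gamma(P,\psi)=(P-1)(n^2/P-m^2)-k^2-\delta\big[n(1-\psi/P)+m(1-\psi)\big].$$

**Lemma 3 (Certificate).** *Suppose $P>1$, $0\le\psi\le1$ and $\Gamma(P,\psi)\ge0$. Put $F=(P-1)/(1-\psi^2/P)$. Then*

$$H^2\le(2\alpha+X^2+2nF)\frac\Delta{\lambda T}+F\sigma^2.$$

*Proof.* Apply (11) to $h_t$, $M_t$ and $y_t=mM_{t-1}+\xi_t$. The left side is nonpositive by Lemma 1. Assumption 2 gives

$$(h,y)=m(h,M)-m(h,\dot M),\qquad\|y\|^2\le m^2V^2-\frac{m^2}T\mathbb E|M_T|^2+\sigma^2.$$

After averaging, the two mixed terms of (11) sum to $-2\theta(h,M)-2m(1-\psi)(h,\dot M)$, where

$$\theta=n(1-\psi/P)-m(1-\psi)\ge(n-m)(1-\psi)\ge0.$$

Inserting (7) and (8) yields

$$\begin{aligned}
(1-\psi^2/P)H^2+\Gamma V^2\le{}&(P-1)\sigma^2+\frac{2\theta(\Delta-R)}{\lambda T}\\
&+\frac1T\mathbb E\big[2m(1-\psi)\langle h_{T+1},M_T\rangle-(P-1)m^2|M_T|^2\big].
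\end{aligned}$$

By Young's inequality and (9), the last line is at most $2LR(1-\psi)^2/((P-1)T)$.

The condition $\Gamma\ge0$ implies $(P-1)(n^2-m^2)\ge\delta(n+m)(1-\psi)$. Hence $(P-1)\theta\ge\delta(1-\psi)^2$, and the last line is at most $2\theta R/(\lambda T)$. It follows that

$$(1-\psi^2/P)H^2\le(P-1)\sigma^2+\frac{2\theta\Delta}{\lambda T}.$$

Finally,

$$\theta=(n-m)(1-\psi)+n\psi(1-1/P)\le(n-m)(1-\psi^2/P)+n(P-1),$$

and $2(n-m)=2\alpha+X^2$. □

### B.3 Completion of the Upper Bound

For $z\in[0,k]$, put $\bar s=\sqrt{1-s^2}$ and consider the following vectors in $\mathbb R^3$:

$$h=(r,0,0),\quad M_-=(-s,\bar s,0),\quad\xi=(0,0,\sqrt N),\quad M=\Big(s,\frac{m\bar s}\zeta,\frac{\sqrt N}\zeta\Big). \tag{12}$$

Let $w=mM_-+h+\xi$. From $m^2\bar s^2+N=\zeta^2\bar s^2$ and (10),

$$\begin{gathered}
|M|=|M_-|=1,\qquad\langle h,M\rangle=-\langle h,M_-\rangle=\delta/2,\\
|w-nM|^2=z^2+(n-\zeta)^2\bar s^2=k^2.
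\end{gathered} \tag{13}$$

**Lemma 4 (Matching Certificate).** *Some $P>1$ and $\psi\in(0,1)$ satisfy $\Gamma(P,\psi)=0$ and $(P-1)/(1-\psi^2/P)\le\Phi$.*

*Proof.* Set $P=n/\zeta$ and $\psi=s(mP+n)/r>0$. Both are continuous in $z$, and $P>1$ for $z<k$. The vectors (12) satisfy $Pw-nM-(P-\psi)h=0$, so by (13) the left side of (11) vanishes. Evaluating its right side with $y=mM_-+\xi$ gives

$$\Gamma=(P-1)N-(1-\psi^2/P)r^2. \tag{14}$$

At $z=k$ we have $P=1$ and $\psi=1-k/r\in(0,1)$, so $\Gamma<0$. At $z=0$ we have $\psi>s(m+n)/r=1$. Let $z_0<k$ be the largest $z$ at which $\psi=1$.

At $z_0$, we have $r^2=rs(mP+n)=\frac\delta2P(m+\zeta)$. Hence, by (14) and (10),

$$\Gamma=(P-1)(m+\zeta)\big[(\zeta-m)(1-s^2)-\delta/2\big]>0.$$

So $\Gamma$ vanishes at some $z\in(z_0,k)$, where $P>1$ and $\psi<1$. There, (14) gives $(P-1)/(1-\psi^2/P)=r^2/N\le\Phi$. □

Lemmas 3 and 4 prove Theorem 1(a).

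## C ATTAINMENT OF THE NOISE FLOOR

Let $f(W)=\frac L2|W|^2$ on $\mathbb R^4$ and $W_1=0$, so that $h_{t+1}=h_t-\delta M_t$. We may assume $\sigma>0$. We will control the Gram matrix of $(h_t,M_{t-1})$.

### C.1 Transitions Between Gram Matrices

A *transition* $\Sigma\to\Sigma'$ consists of vectors $h,M_-,\xi,M$ in a Euclidean space such that, with $w=mM_-+h+\xi$,

$$\operatorname{Gram}(h,M_-)=\Sigma,\quad\operatorname{Gram}(h-\delta M,M)=\Sigma',\quad\xi\perp h,M_-,\quad|w-nM|\le k|M|.$$

Its *cost* is $|\xi|^2$. By scaling and taking orthogonal direct sums, nonnegative combinations of transitions are transitions, and their costs combine in the same way. Every $\Sigma\succeq0$ admits a transition of cost zero, given by $\xi=0$ and $M=w/\mu$.

AXIOM can execute any transition of cost at most $\sigma^2$ from any pair $(h_t,M_{t-1})$ with Gram matrix $\Sigma$. Embed the four vectors isometrically in $\mathbb R^4$, sending $(h,M_-)$ to $(h_t,M_{t-1})$. With probability $1/2$, reflect them across $\xi^\perp$, which fixes this pair. Take the resulting $\xi$ as the noise, and take the activation from Lemma 1. Assumptions 2–3 hold, and the next Gram matrix is $\Sigma'$ in both cases.

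### C.2 Proof of Theorem 1(b)

By (13), the vectors (12) form a transition from a Gram matrix to itself. Choose the maximizing $z$ and rescale. This gives a transition $\Sigma_*\to\Sigma_*$ of cost $\sigma^2$ with $(\Sigma_*)_{11}=\Phi\sigma^2$. It remains to approach $\Sigma_*$ from the initial Gram matrix $0$.

Starting from $0$, take two steps with $M=w/\mu$ and orthogonal noises of norm $\sigma$. In the second step, $h$ is a nonzero multiple of the first noise, while $M$ has a nonzero component along the second. The final Gram matrix is therefore positive definite. It dominates $\varepsilon\Sigma_*$ for some $\varepsilon\in(0,1)$.

Now suppose the current Gram matrix satisfies $\Sigma\succeq a\Sigma_*$ with $a\in[0,1]$. For two steps, use the sum of:

- $a$ times the stationary transition;
- $1-a$ times the two-step path from $0$;
- transitions of cost zero starting from $\Sigma-a\Sigma_*$.

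Each step costs $\sigma^2$. The Gram matrix dominates $a\Sigma_*$ after one step and $(a+(1-a)\varepsilon)\Sigma_*$ after two. Iterating from $a=0$ gives $\liminf_t|h_t|^2\ge\Phi\sigma^2$, where $|h_t|$ is deterministic. Part (a) gives the matching upper bound on the averages. □

### C.3 Proof of Theorem 1(c)

If $w-\mu M\perp\xi$, the activation from Lemma 1 is unchanged by the reflection, and so it is $\mathcal F_{t-1}$-measurable. This property is preserved by nonnegative combinations, and it holds whenever $M=w/\mu$. Only the stationary transition needs replacing.

Take $z=km/n$, keep $h$ and $M_-$ from (12), and set

$$\omega=\bar s\sqrt{1-m^2/n^2},\qquad\xi=(0,0,\mu\omega),\qquad M=(s,m\bar s/n,\omega).$$

Then $|M|=1$, $\langle h,M\rangle=\delta/2$ and $w-\mu M\perp\xi$. Also $w-nM=(z,0,-k\omega)$ has norm at most $k$. This is a stationary transition, and $r\ge z$ gives

$$\frac{|h|^2}{|\xi|^2}\ge\frac{\rho^2k^2}{n^2-m^2}.$$

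The construction in C.2 completes the proof. □

## D CONVERGENCE OF FULL AXIOM BELOW THE THRESHOLD

Let $\eta\le c\le1$ and $\delta=\lambda L\le c\eta$, with $c$ to be chosen. Constants in $\mathcal O(\cdot)$ depend only on $\alpha,X,\Lambda,G,\epsilon,\beta_2$, and in particular not on $c$. Put

$$b=\alpha+\Lambda,\quad d_-=\frac1{\epsilon+G},\quad U=H+V+\sigma,\quad\mathcal E=\sqrt c\,(H^2+V^2)+\frac{\eta\sigma^2}{\sqrt c}.$$

By (3), $m\dot M_t=g_t-(\alpha I+K_t)M_t$. This and Young's inequality give

$$\|\dot M\|=\mathcal O(\eta U),\qquad\eta U^2\le3\mathcal E,\qquad\sqrt\eta\,U(H+V)\le3\mathcal E. \tag{15}$$

### D.1 Alignment of the Memory with the Gradient

**Lemma 5 (Averaged Sector Bound).** *Under Assumptions 1–4,*

$$H^2+\alpha bV^2\le(\alpha+b)(h,M)+\mathcal O\Big(\mathcal E+\frac{cR}{\lambda T}\Big).$$

*Proof.* The vector $p_t=h_t-\alpha M_{t-1}$ is $\mathcal F_{t-1}$-measurable, and (3) reads

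$$\mu\dot M_t+K_tM_t=p_t+\xi_t. \tag{16}$$

Pair (16) with $M$. Telescoping gives $(\dot M,M)\ge\frac12\|\dot M\|^2$. Assumption 2 gives $(\xi,M)=(\xi,\dot M)\le\frac{\sigma^2}{2\mu}+\frac\mu2\|\dot M\|^2$. Therefore

$$(M,KM)\le(p,M)+\frac{\sigma^2}{2\mu}. \tag{17}$$

Next pair (16) with $p$. Measurability of $p_t$ gives $(p,\xi)=0$ and $(p,Kp)\le\Lambda\|p\|^2$. Since $K_t\succeq0$,

$$2(p,KM)\le\Lambda^{-1}(p,Kp)+\Lambda(M,KM)\le\|p\|^2+\Lambda(M,KM).$$

Consequently,

$$\|p\|^2\le2\mu(p,\dot M)+\Lambda(M,KM). \tag{18}$$

We have $2\sum_t\langle M_{t-1},\dot M_t\rangle=|M_T|^2-\sum_t|\dot M_t|^2$. With (8), this gives

$$(p,\dot M)\le\delta d_+V^2+\frac\alpha2\|\dot M\|^2+\frac1T\mathbb E\Big[\langle h_{T+1},M_T\rangle-\frac\alpha2|M_T|^2\Big].$$

By Young's inequality and (9), the last term is at most $LR/(\alpha T)$. Now use (15), (17) and (18), together with $\mu=\mathcal O(1/\eta)$, $1/\mu\le2\eta$ and $\lambda L\le c\eta$. We obtain

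$$\|p\|^2-\Lambda(p,M)\le\mathcal O\Big(\mathcal E+\frac{cR}{\lambda T}\Big).$$

Finally, $p=h-\alpha M+\alpha\dot M$. By (15), replacing $p$ with $h-\alpha M$ changes the left side by $\mathcal O(\mathcal E)$. It then becomes

$$(h-\alpha M,\,h-bM)=H^2-(\alpha+b)(h,M)+\alpha bV^2.\qquad\square$$

### D.2 Averaging the Denominator

Stochastic gradients may be unbounded, so $D_t$ need not have a positive lower bound. The next lemma supplies one at a small cost.

**Lemma 6 (Effective Denominator).** *There are random diagonal operators $\tilde D_t$ with $d_-I\preceq\tilde D_t\preceq d_+I$ such that $(h,DM)\ge(h,\tilde DM)-\mathcal O(\mathcal E)$.*

*Proof.* Let $\tau=\lceil\eta^{-1/2}\rceil$. For $i\le0$, set $\mathcal F_i=\mathcal F_0$, $M_i=0$ and $h_i=h_1$. Define $\bar D_t=\mathbb E_{t-\tau}D_t$ and $\tilde D_{t,j}=\max\{\bar D_{t,j},d_-\}$.

The operator $Z_t=D_t-\bar D_t$ has norm at most $d_+$, and

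$$\langle h_t,Z_tM_t\rangle=\langle h_t,Z_t(M_t-M_{t-\tau})\rangle+\langle h_t-h_{t-\tau},Z_tM_{t-\tau}\rangle+\langle h_{t-\tau},Z_tM_{t-\tau}\rangle.$$

The last term has mean zero. By the triangle inequality, (6) and (15),

$$|(h,ZM)|\le d_+\tau\big(H\|\dot M\|+\delta d_+V^2\big)=\mathcal O(\mathcal E).$$

Put $S_{t,j}=\sum_{1\le i\le t-\tau}\beta_2^{t-i}g_{i,j}^2$. The weights in (2) sum to one, and the weight of $g_{i,j}^2$ is at most $\beta_2^{t-i}$. Assumption 4 therefore gives $\mathbb E_{t-\tau}\hat v_{t,j}\le G^2+S_{t,j}$. The map $v\mapsto1/(\epsilon+\sqrt v)$ is convex and decreasing, so Jensen's inequality gives

$$\bar D_{t,j}\ge\frac1{\epsilon+G+\sqrt{S_{t,j}}}\ge d_--d_-^2\sqrt{S_{t,j}}.$$

Assumption 4 also gives $|h_{t,j}|\le G$. Hence

$$\|(\tilde D-\bar D)h\|^2\le\frac{d_-^4G^2}T\sum_{t,j}\mathbb ES_{t,j}\le\frac{d_-^4G^2\beta_2^\tau}{1-\beta_2}(H^2+\sigma^2).$$

Since $\beta_2^\tau=\mathcal O(\tau^{-2})=\mathcal O(\eta)$, we get $|(h,(\tilde D-\bar D)M)|=\mathcal O(\sqrt\eta\,UV)=\mathcal O(\mathcal E)$. Adding the two errors proves the lemma. □

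### D.3 Proof of Theorem 2(a)

The bounds on $\tilde D_t$ and the AM–GM inequality give

$$(h,\tilde DM)\ge\frac{d_++d_-}2(h,M)-\frac{d_+-d_-}2HV,\qquad HV\le\frac{H^2+\alpha bV^2}{2\sqrt{\alpha b}}.$$

Combining these with Lemmas 5 and 6 and with (7), we find

$$\chi(H^2+\alpha bV^2)+\frac R{\lambda T}\le\frac\Delta{\lambda T}+\mathcal O\Big(\mathcal E+\frac{cR}{\lambda T}\Big),\qquad\chi=\frac{d_++d_-}{2(\alpha+b)}-\frac{d_+-d_-}{4\sqrt{\alpha b}}. \tag{19}$$

Put $u=\sqrt{d_+/d_-}$ and $v=\sqrt{b/\alpha}$. Then $\chi$ has the sign of $(v+1)^2-u^2(v-1)^2$. This is the sign of $v+1-u(v-1)=2-\Theta$.

If $\Theta<2$, choose $c$ so small that the left side of (19) absorbs the terms in $H^2$, $V^2$ and $R$ on the right, with $\chi H^2/2$ to spare. What remains is $H^2\le C(\Delta/(\lambda T)+\eta\sigma^2)$. The tuned rate follows by substitution. □

## E DIVERGENCE OF FULL AXIOM

We identify $1\times d$ matrices with vectors. Let $\phi(y)=\mathbb E|y-\upsilon|$, with $\upsilon$ uniform on $[-1,1]$. Then $\phi'(y)=\max\{-1,\min\{y,1\}\}$, and $\phi(y)\to\infty$ as $|y|\to\infty$.

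### E.1 An Escape Criterion

**Lemma 7 (Escape).** *Fix a vector $e$ and put $y_t=\langle e,W_t\rangle$. Suppose that $g_t$ is uniformly bounded, that $D_t=D$ is constant, and that:*

*(i) $\mathbb E_{t-1}M_t=BM_{t-1}+\phi'(y_t)a$ for fixed $B,a$, where $I-B$ is invertible and $\langle De,(I-B)^{-1}a\rangle<0$;*

*(ii) there are $x,g$ with $\langle De,(\alpha I+xx^\top)^{-1}g\rangle\ne0$ such that, at every step, each outcome $(x_t,g_t)=(x,\pm g)$ has conditional probability at least $1/16$.*

*Then $|y_t|\to\infty$ almost surely.*

*Proof.* By (6), $M_t$ is uniformly bounded. Define

$$Y_t=y_t-\lambda\langle De,(I-B)^{-1}BM_{t-1}\rangle.$$

Then $|Y_t-y_t|\le R_0$ for a constant $R_0$, and

$$Y_{t+1}-Y_t=-\lambda\langle De,(I-B)^{-1}(M_t-BM_{t-1})\rangle.$$

These increments are bounded. By (i), their conditional mean is $\ell\phi'(y_t)$ for a constant $\ell>0$. This equals $\ell\operatorname{sign}Y_t$ whenever $|Y_t|\ge R_0+1$.

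By Azuma's inequality and a union bound, there is a constant $R_1$ with the following property. Given $\mathcal F_{t-1}$, with probability at least $1/2$, the martingale part of $Y_{t+j}-Y_t$ has absolute value at most $R_1+\ell j/2$ for every $j$. On this event, if $|Y_t|\ge R_0+R_1+1$, induction shows that $Y_{t+j}$ keeps its sign and that $|Y_{t+j}|\ge R_0+1+\ell j/2$.

Repeating the outcome $(x,\pm g)$ makes $M_t$ converge geometrically to $\pm(\alpha I+xx^\top)^{-1}g$. By (ii), $J$ repetitions move $y_t$ in either chosen direction by at least $c_1J-c_2$, for constants $c_1>0$ and $c_2$. Fix $J$ large and choose the direction away from zero. From any state, $|Y|$ then reaches $R_0+R_1+1$ after $J$ steps with probability at least $16^{-J}$.

Thus $\Pr(|y_i|\to\infty\mid\mathcal F_t)\ge16^{-J}/2$ for all $t$. By Lévy's zero–one law, the event has probability one. □

### E.2 Proof of Theorem 2(b)

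Since $\Theta>2$, we have $\chi<0$ in (19). By continuity, there is $G_1\in(0,G]$ such that $d_1=1/(\epsilon+G_1)$ satisfies

$$d_1+d_-<(d_1-d_-)\frac{\alpha+b}{2\sqrt{\alpha b}}. \tag{20}$$

Let $e_\pm=(1,\pm1)/\sqrt2$. Use the constant activation $x=\sqrt\Lambda\,e_+$, and put $A=\alpha I+xx^\top$ and $D=\operatorname{diag}(d_1,d_-)$. For $e=\sqrt b\,e_+-\sqrt\alpha\,e_-$, we have $A^{-1}e=e_+/\sqrt b-e_-/\sqrt\alpha$. By (20),

$$\langle De,A^{-1}e\rangle=d_1+d_--(d_1-d_-)\frac{\alpha+b}{2\sqrt{\alpha b}}<0.$$

Rescale $e$ so that $|e|=G_1/2$, and set $f(W)=\phi(\langle e,W\rangle)$. Given the past, draw $g_{t,1}\in\{\pm G_1\}$ and $g_{t,2}\in\{\pm G\}$ independently, with means $h_{t,1}$ and $h_{t,2}$. Each sign has probability at least $1/4$. Assumptions 1–4 hold, and $D_t=D$ for every $\beta_2$.

Condition (i) holds with $B=m(mI+A)^{-1}$ and $a=(mI+A)^{-1}e$, because $(I-B)^{-1}a=A^{-1}e$. Condition (ii) holds because the vectors $(G_1,\pm G)$ span $\mathbb R^2$. Lemma 7 gives $f(W_t)\to\infty$ and $|\nabla f(W_t)|\to G_1/2$ almost surely. □

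### E.3 Proof of Proposition 1

Here $f(W)=\frac14\phi(\langle e,W\rangle)$ with $e=(\vartheta,1,1,1)$, and $g_t=\pm x_t$ almost surely. So $D_t=D$ is constant, with first entry $1/(\vartheta+\epsilon)$ and other entries $1/(1+\epsilon)$.

All inputs have squared norm $3+\vartheta^2$. With $\nu=\mu+3+\vartheta^2$, the update is

$$M_t=\rho(I-x_tx_t^\top/\nu)M_{t-1}+g_t/\nu.$$

Thus $B=\rho(I-\Sigma/\nu)$ and $a=e/(4\nu)$, where $\Sigma=\mathbb Exx^\top$. The vector $(I-B)^{-1}a$ is a positive multiple of $(\Sigma+\alpha'I)^{-1}e$, where

$$\alpha'=\alpha\nu/m=\alpha\big(1+2\eta(\alpha+3+\vartheta^2)\big)<0.01.$$

We have $\Sigma_{11}=\vartheta^2$ and $\Sigma_{1j}=\vartheta/2$ for $j\ge2$, and the remaining $3\times3$ block is the identity. Direct multiplication shows that $(\Sigma+\alpha'I)^{-1}e$ is a positive multiple of

$$\big(\vartheta(\alpha'-\tfrac12),\,q,\,q,\,q\big),\qquad q=\vartheta^2/2+\alpha'.$$

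The inner product of this vector with $De$ is at most

$$-\frac{0.49/36}{1/6+0.01}+3\Big(\frac1{72}+0.01\Big)<-0.077+0.072<0.$$

This verifies (i). For (ii), take $g=x=(\vartheta,-1,1,1)$. Each outcome $(x,\pm g)$ has probability $1/8$, the vector $(\alpha I+xx^\top)^{-1}g$ is a positive multiple of $x$, and $\langle De,x\rangle>0$. Lemma 7 applies. □

### E.4 Extension to the Explicit Delta Rule

The recursion of Hong & Qu (2026) is $M_t=\beta M_{t-1}+\eta'(g_t-K_tM_{t-1})$. Take $\beta\in(0,1)$ and use this recursion with the parameter update in (1) and the denominator (2). Set $\alpha=(1-\beta)/\eta'$ and $\eta=\eta'/(2\beta)$, so that $\mu=1/\eta'$.

Now $\mu\dot M_t=g_t-(\alpha I+K_t)M_{t-1}$, so (15) still holds. Equation (16) gains the term $K_t\dot M_t$ on its right side. This adds $\mathcal O(\|\dot M\|(H+V))=\mathcal O(\mathcal E)$ to (17) and (18). The rest of Appendix D is unchanged, so Theorem 2(a) holds for this recursion.

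In the example of E.2, the recursion becomes $M_t=BM_{t-1}+g_t/\mu$ with $B=I-A/\mu$. If $\eta'\Lambda\le\beta$, then $0\preceq B\prec I$. The memory is then bounded and converges geometrically under repeated outcomes, as the proof of Lemma 7 requires. With $a=e/\mu$ we again have $(I-B)^{-1}a=A^{-1}e$, so Theorem 2(b) holds throughout this parameter range.
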